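# Exact Hölder exponents for stochastic programs with complete recourse in the Kolmogorov–Smirnov distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study optimal solutions of two-stage linear stochastic programs with complete fixed recourse and random right-hand side, under a second-order growth condition. Shapiro (1994) bounded their displacement by differences of probabilities of cones. For simple recourse he deduced a Lipschitz estimate in the Kolmogorov–Smirnov distance. We sharpen the first bound for polyhedral feasible sets and extend the second to every complete recourse.

The extension is governed by an integer $d$ determined by the faces of the dual feasible polytope. Let the true distribution have tails of order $R^{-p}$, $0<p\le\infty$; no density is required. Then optimal solutions are locally upper Hölder continuous with exponent $1/(d+(d-1)/p)$ if the feasible set is polyhedral. For an arbitrary closed feasible set the exponent is the smaller of this number and $1/(2d-2)$, up to a logarithmic factor in one borderline case. For every recourse and every $p$, both exponents are best possible over all first-stage data and true distributions. We have $d=1$ exactly for the value functions of simple recourse.

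*Keywords:* Stochastic programming with recourse; Quantitative stability; Hölder continuity; Kolmogorov–Smirnov distance; Polyhedral geometry

## 1. Introduction

This paper concerns the change in the optimal solutions of a program with complete recourse when the distribution of its right-hand side $h\in\mathbb R^s$ is perturbed. Under second-order growth, Shapiro [17, Theorem 2.1] bounded this change by the largest difference between the gradients of the two objective functions. That difference is a combination of probabilities of translated polyhedral cones. For simple recourse it is controlled by the Kolmogorov–Smirnov distance $\Delta$ between the distribution functions of $h$, and a Lipschitz estimate follows [17, Theorem 3.1].

Römisch and Schultz [16] obtained Hausdorff Lipschitz estimates for a subclass of complete recourse models. Their bound involves Kolmogorov–Smirnov distances of linear images of $h$, not of $h$ itself. For the bounded Lipschitz and Wasserstein metrics, Hölder estimates with exponent $\frac12$ are given in [14, 15]; see [2, 11, 13] for later work on transport-type distances.

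For distributions on a cube, two estimates in terms of $\Delta$ can be assembled from the literature.

- If the true distribution has a bounded density, its discrepancy over convex sets is $O(\Delta^{1/s})$ [9, 10], an order that cannot be improved [19]. Shapiro's theorem then gives the exponent $1/s$.
- Without a density, smoothing bounds the $L_1$-Wasserstein distance by $O(\Delta^{1/s})$ (cf. [12] for the uniform distribution). This leads to the exponent $1/(2s)$.

Neither estimate reflects the structure of the recourse. We are not aware of an earlier determination of the correct exponent beyond simple recourse.

We determine it here. To the dual feasible polytope $\Gamma$ we attach an integer $d=d(\Gamma)\in\{1,\dots,s\}$. Suppose that second-order growth holds and that the true distribution has tails of order $R^{-p}$, where $p=\infty$ means bounded support. The optimal local Hölder exponents are

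$$
\theta=\frac1{d+(d-1)/p}\qquad\text{and}\qquad \theta^*=\frac1{\max\{2d-2,\ d+(d-1)/p\}}, \tag{1.1}
$$

for polyhedral and for arbitrary closed feasible sets, respectively. The second estimate carries a logarithmic factor when $d\ge3$ and $p=(d-1)/(d-2)$. Nothing is assumed about the perturbed distribution.

For bounded support, $1/(2s)$ is thus replaced by $1/d$ in the polyhedral case, and by $1/(2d-2)$ in the general case when $d\ge2$. There are non-simple recourse models with $d=2$ in every dimension $s\ge2$. We also show that $d=1$ only for the value functions of simple recourse, so Shapiro's Lipschitz estimate extends to no other recourse.

Section 2 strengthens [17, Theorem 2.1] for polyhedral feasible sets. Section 3 proves the upper bounds, and Section 4 proves that the exponents are optimal.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_\infty$ for the supremum norm, and $B(x,r)$ for a closed ball. The coordinate vectors are $e_i$, and $e_J=\sum_{i\in J}e_i$. For $I\subset\{1,\dots,s\}$ we put $\partial_I=\prod_{i\in I}\partial/\partial t_i$. The letter $C$ denotes a constant whose value may change from line to line.

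## 2. A variational principle for programs with polyhedral constraints

Let $G(t)=\inf\{q\cdot y: Wy=t,\ y\ge0\}$, $t\in\mathbb R^s$. We assume complete recourse and dual feasibility. Then $\Gamma=\{\gamma:W^{\mathrm T}\gamma\le q\}$ is a nonempty polytope and $G(t)=\max_{\gamma\in\Gamma}\gamma\cdot t$. We exclude the trivial case in which $\Gamma$ is a point.

Let $\gamma_1,\dots,\gamma_k$ be the vertices of $\Gamma$, let $N_i=\{t:\gamma_i\cdot t=G(t)\}$ be their normal cones, and put $L=\max_i\|\gamma_i\|$. Let $\mathcal E$ be the set of differences $\gamma_i-\gamma_j$ of adjacent vertices. Thus $\mathcal E=-\mathcal E$.

Given a closed set $S\subset\mathbb R^m$, a vector $c$, an $s\times m$ matrix $A$ and a probability measure $P$ on $\mathbb R^s$, the *true program* is to minimize

$$
f(x)=c\cdot x+\int[G(h-Ax)-G(h)]\,P(dh)
$$

over $S$. Subtracting $G(h)$ does not affect the minimizers and makes moment assumptions unnecessary. The optimal set $M$ is assumed nonempty. Replacing $P$ by $\hat P$ gives the *approximating program*, with objective $\psi$. Throughout, $\hat x$ denotes one of its optimal solutions.

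**Assumption A.** There are $\alpha>0$ and a neighborhood $V$ of $M$ such that

$$
f(x)\ge\min_S f+\alpha[\operatorname{dist}(x,M)]^2,\qquad x\in S\cap V .
$$

We say that assumption A holds *with radius* $r>0$ if $V$ contains every $x$ with $\operatorname{dist}(x,M)\le r$. Such a radius always exists when $M$ is compact.

The bound of [17] compares the probabilities of the same cone under $P$ and $\hat P$. We allow a scenario to be assigned to any cone within distance $\varepsilon$ of it. For $\varepsilon\ge0$ put $J_\varepsilon(t)=\{i:\operatorname{dist}(t,N_i)\le\varepsilon\}$, and define the polytope

$$
Z_P(x,\varepsilon)=c-A^{\mathrm T}\sum_{J\neq\emptyset} P\{J_\varepsilon(h-Ax)=J\}\operatorname{conv}\{\gamma_i:i\in J\}.
$$

Conditioning on $J_\varepsilon(h-Ax)$ gives an equivalent description. The set $Z_P(x,\varepsilon)$ consists of the vectors $c-A^{\mathrm T}\mathbb E\gamma$, where $(h,\gamma)$ is a random pair, $h$ has law $P$, and

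$$
\gamma\in\operatorname{conv}\{\gamma_i:i\in J_\varepsilon(h-Ax)\}\quad\text{almost surely.} \tag{2.1}
$$

By dominated convergence, the support function of $Z_P(x,0)$ is the directional derivative of $f$ at $x$. Hence $Z_P(x,0)=\partial f(x)$.

**Lemma 2.1.** *Let $v\in\mathbb R^s$, $t\in N_i$ and $t'\in N_j$. Suppose that $a\cdot(t'-t)>0$ for every $a\in\mathcal E$ with $a\cdot v>0$. Then $\gamma_j\cdot v\ge\gamma_i\cdot v$.*

**Proof.** The hypothesis consists of finitely many strict inequalities, so we may move $t$ and $t'$ slightly into the interiors of $N_i$ and $N_j$. The points at which the face $\partial G$ has dimension at least two lie in finitely many subspaces of codimension at least two. We may therefore arrange that the segment $[t,t']$ avoids these points, and that $a\cdot t\ne0$ for all $a\in\mathcal E$.

Along this segment the maximizing vertex passes from $\gamma_i$ to $\gamma_j$ in finitely many steps. Each step is a vector $a\in\mathcal E$ with $a\cdot(t'-t)>0$. If $a\cdot v<0$, the hypothesis applied to $-a$ would give the opposite inequality. Hence $a\cdot v\ge0$ at every step. □

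The next proof uses a sign-conformal decomposition. This device comes from the proximity theorems of Cook et al. [3] and Hochbaum and Shanthikumar [6]. For two-stage programs with finitely many scenarios, related bounds independent of the number of scenarios appear in [4, 8].

**Proposition 2.1.** *Let $S=\{x:Bx\le g\}$. There is a constant $K$, depending only on $A$, $B$ and $\mathcal E$, with the following property for every $P$ and every $\varepsilon\ge0$. Suppose that $x_0\in S$, $z\in Z_P(x_0,\varepsilon)$ and $y\in\mathbb R^m$ satisfy*

$$
(z+y)\cdot(x-x_0)\ge0\quad\text{for all }x\in S. \tag{2.2}
$$

*Then $f_y(x)=f(x)+y\cdot x$ has a minimizer over $S$ within distance $K\varepsilon$ of $x_0$.*

**Proof.** Let $\mathcal N$ consist of the vectors $A^{\mathrm T}a$ with $a\in\mathcal E$, the rows of $B$, and the coordinate vectors of $\mathbb R^m$. For $w\in\mathbb R^m$, let $\mathcal C(w)$ be the cone of those $u$ such that, for each $n\in\mathcal N$, the number $n\cdot u$ is zero or has the sign of $n\cdot w$. These cones are pointed and polyhedral, and there are finitely many of them. Let $U$ be the finite set of unit vectors generating their extreme rays. Put

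$$
\vartheta=\max\{\|a\|/|a\cdot Au|:\ a\in\mathcal E,\ u\in U,\ a\cdot Au\ne0\},\qquad K=m\vartheta,
$$

with $\vartheta=0$ if there is no such pair.

Fix $\tau>\vartheta\varepsilon$. Let $x^*$ minimize $f_y$ over $S'=\{x\in S:\|x-x_0\|_\infty\le2m\tau\}$. By Carathéodory's theorem,

$$
x_0-x^*=\sum_j\lambda_ju_j,\qquad \lambda_j>0,\quad u_j\in U\cap\mathcal C(x_0-x^*),
$$

with at most $m$ terms. If $0\le\lambda_j'\le\lambda_j$ for all $j$, then for every $n\in\mathcal N$ the number $n\cdot(x^*+\sum_j\lambda_j'u_j)$ lies between $n\cdot x^*$ and $n\cdot x_0$. All such points therefore belong to $S'$. In particular $x_0-\lambda_ju_j\in S$, and (2.2) gives

$$
(z+y)\cdot u_j\le0. \tag{2.3}
$$

Also, $S'$ contains the point

$$
x'=x^*+\sum_j(\lambda_j-\tau)_+u_j=x_0-\sum_j\min\{\lambda_j,\tau\}u_j .
$$

Write $z=c-A^{\mathrm T}\mathbb E\gamma$ as in (2.1), with $x=x_0$. Let $\gamma'$ be the vertex of least index in $J_0(h-Ax')$. Then $z'=c-A^{\mathrm T}\mathbb E\gamma'\in\partial f(x')$. We claim that

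$$
z'\cdot u_j\le z\cdot u_j\quad\text{whenever }\lambda_j>\tau. \tag{2.4}
$$

Fix such a $j$, a realization $h$, and $i\in J_\varepsilon(h-Ax_0)$. Choose $t\in N_i$ within $\varepsilon$ of $h-Ax_0$, and put $t'=h-Ax'$. If $a\in\mathcal E$ and $a\cdot Au_j>0$, then $a\cdot Au_l\ge0$ for every $l$. Consequently

$$
a\cdot(t'-t)\ge\tau\,a\cdot Au_j-\varepsilon\|a\|>0 .
$$

Lemma 2.1 gives $\gamma'\cdot Au_j\ge\gamma_i\cdot Au_j$. Taking convex combinations and expectations proves (2.4).

By (2.3) and (2.4), $(z'+y)\cdot(x'-x^*)\le0$. The subgradient inequality then gives $f_y(x')\le f_y(x^*)$, so $x'$ minimizes $f_y$ over $S'$. Since $\|x'-x_0\|\le m\tau$, the box constraint is inactive at $x'$. By convexity, $x'$ minimizes $f_y$ over $S$. The set of minimizers is closed, so letting $\tau\downarrow\vartheta\varepsilon$ completes the proof. □

Define

$$
\kappa_\varepsilon(x)=\max_{\hat z\in\partial\psi(x)}\operatorname{dist}(\hat z,Z_P(x,\varepsilon)).
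$$

This quantity is nonincreasing in $\varepsilon$.

**Theorem 2.1.** *Suppose that $S$ is a polyhedron and that assumption A holds. Let $\varepsilon\ge0$. Suppose either that $B(\hat x,K\varepsilon)\subset V$, or that assumption A holds with radius $r$ and $\kappa_\varepsilon(\hat x)<\alpha r$. Then*

$$
\operatorname{dist}(\hat x,M)\le K\varepsilon+\alpha^{-1}\kappa_\varepsilon(\hat x). \tag{2.5}
$$

**Proof.** Choose $\hat z\in\partial\psi(\hat x)$ with $\hat z\cdot(x-\hat x)\ge0$ on $S$. Write $\hat z=z+y$, where $z\in Z_P(\hat x,\varepsilon)$ and $\|y\|\le\kappa_\varepsilon(\hat x)$. Proposition 2.1 provides a minimizer $x'$ of $f_y$ over $S$ with $\|x'-\hat x\|\le K\varepsilon$. Comparing $x'$ with its projection $\bar x$ onto $M$ gives

$$
f(x')-\min_Sf\le\|y\|\operatorname{dist}(x',M). \tag{2.6}
$$

In the first case $x'\in V$. The same is true in the second case. Indeed, if $\operatorname{dist}(x',M)>r$, apply assumption A at the point of $[\bar x,x']$ at distance $r$ from $\bar x$. Convexity then yields $f(x')-\min_Sf\ge\alpha r\operatorname{dist}(x',M)$, contrary to (2.6).

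Assumption A and (2.6) now give $\operatorname{dist}(x',M)\le\|y\|/\alpha$, and (2.5) follows. □

By the sum rule for generalized gradients [1], $\kappa_0(x)\le\max\{\|z\|:z\in\partial(\psi-f)(x)\}$. The supremum of the right-hand side over $V$ is the constant that Shapiro estimates by probabilities of cones. For polyhedral $S$, his bound is therefore contained in the case $\varepsilon=0$ of (2.5).

A positive $\varepsilon$ can do much better. Let $s=1$, $m=2$, $G(t)=|t|$, $Ax=x_1$ and $c=0$. Let $P$ and $\hat P$ be the unit masses at $0$ and at $\varepsilon\in(0,1)$. Then $\kappa_\varepsilon\equiv0$, while $\sup\kappa_0=2$. On the triangle $|x_2|\le x_1\le1$, inequality (2.5) gives the correct order $\varepsilon$, whereas Shapiro's bound does not tend to zero.

The same data show that polyhedrality cannot be dropped. On the set $x_2^2\le x_1\le1$, assumption A holds with $M=\{0\}$, but $(\varepsilon,\sqrt\varepsilon)$ solves the approximating program. This reflects the characterization of polyhedra by Walkup and Wets [18].

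## 3. Stability of optimal solutions in the Kolmogorov–Smirnov distance

Let $F$ and $\hat F$ be the joint distribution functions of $P$ and $\hat P$, and put $\Delta=\|\hat F-F\|_\infty$. We assume $\Delta>0$, since otherwise the two programs coincide.

For a nonempty face $\Phi$ of $\Gamma$, possibly $\Gamma$ itself, let $G_\Phi(t)=\max_{\gamma\in\Phi}\gamma\cdot t$. For nonempty $I\subset\{1,\dots,s\}$, call the pair $(\Phi,I)$ *active* if $\partial_I\nabla G_\Phi\ne0$ in the sense of distributions. Define

$$
d=d(\Gamma)=1+\max\{|I|-\dim\Phi:\ (\Phi,I)\text{ is active}\}. \tag{3.1}
$$

**Proposition 3.1.** *The number $d$ lies between $1$ and $s$, and it is at least the number of nonzero components of any $a\in\mathcal E$. Moreover:*

(i) *$d=s$ if and only if some $a\in\mathcal E$ has no zero component.*

(ii) *$d=1$ if and only if $\Gamma$ is a product of intervals, that is, $G$ is the value function of a simple recourse.*

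**Proof.** A vertex belongs to no active pair. For an edge $\Phi$ with direction $a\in\mathcal E$, the function $G_\Phi(t)-\frac12|a\cdot t|$ is linear. Hence $(\Phi,I)$ is active exactly when $a_i\ne0$ for all $i\in I$. This proves the first assertions and (i).

If $d=1$, every edge is parallel to a coordinate axis. Lemma 2.1 with $v=e_i$ shows that $\partial_iG(t')\ge\partial_iG(t)$ at points of differentiability with $t_i'>t_i$. Since $\partial_iG$ is positively homogeneous of degree zero, it depends only on the sign of $t_i$. Thus $G$ is separable and $\Gamma$ is a product of intervals. Conversely, for such a product every $G_\Phi$ is separable, so every active pair has $|I|=1\le\dim\Phi$. □

If $(\Phi,I)$ is active, none of the coordinates in $I$ is constant on $\Phi$. For example, let $G(t)=\max\{0,t_1,\dots,t_s\}$ with $s\ge2$. At most $\dim\Phi+1$ coordinates vary on a face $\Phi$, and $e_1-e_2\in\mathcal E$. Hence $d=2$.

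Edges alone do not determine $d$. Let $s=2n\ge4$ and $G(t)=\max_i y_i$, where $y_i=t_{2i-1}+t_{2i}$. Every edge has four nonzero components. A face with $j$ vertices has dimension $j-1$ and $2j$ varying coordinates, so $d\le n+2$. Up to sign, $\partial^n(\max_iy_i)/\partial y_1\cdots\partial y_n$ is a uniform measure on the diagonal, and no product of the operators $\partial/\partial y_i$ annihilates it. Hence $(\Gamma,\{1,\dots,s\})$ is active and $d=n+2$.

Put $T(R)=P\{\|h\|_\infty>R\}$. Our tail condition is that, for some $R_0>0$ and $p\in(0,\infty]$,

$$
T(R)\le(R_0/R)^p\quad\text{for all }R\ge R_0. \tag{3.2}
$$

For $p=\infty$ this means $T(R_0)=0$. For finite $p$, condition (3.2) follows from a finite moment of order $p$. Let $\theta$ and $\theta^*$ be given by (1.1); both equal one if $d=1$.

**Theorem 3.1.** *Suppose that assumption A holds and, if $d\ge2$, that $P$ satisfies (3.2). Let $\hat P$ be any probability measure and let $\hat x$ be an optimal solution of the approximating program.*

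(a) *If $S=\{x:Bx\le g\}$ and assumption A holds with radius $r$, then there are $C$ and $\Delta_0>0$ such that*

$$
\operatorname{dist}(\hat x,M)\le C\Delta^{\theta}\qquad\text{whenever }\Delta\le\Delta_0 .
$$

(b) *If $S$ is any closed set and $\hat x\in V$, then*

$$
\operatorname{dist}(\hat x,M)\le C\Delta^{\theta^*},
$$

*except that for $d\ge3$ and $p=(d-1)/(d-2)$ the right-hand side is multiplied by $(1+\log(1/\Delta))^{1/2}$.*

*The constants depend only on $\Gamma$, $A$, $\alpha$, $p$, $R_0$ and, in (a), on $B$ and $r$.*

The proof combines smoothing with the integration by parts that underlies the Koksma–Hlawka inequality [5]. The main point is to measure how the faces of $\Gamma$ contribute to the mixed derivatives of the smoothed function.

Let $\varphi$ be a smooth even probability density supported in the unit ball. Put $\varphi_\varepsilon=\varepsilon^{-s}\varphi(\cdot/\varepsilon)$ and $G_\varepsilon=G*\varphi_\varepsilon$. Then

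$$
|G_\varepsilon-G|\le L\varepsilon,\qquad \nabla G_\varepsilon(t)\in\operatorname{conv}\{\gamma_i:i\in J_\varepsilon(t)\}. \tag{3.3}
$$

**Lemma 3.1.** *There is a constant $C$ such that, for $0<\varepsilon\le R$, every cube $Q$ of side $4R$, and every $I$,*

$$
\int_Q\|\partial_I\nabla G_\varepsilon\|\,dt\le CR^{s-|I|}(R/\varepsilon)^{d-1}. \tag{3.4}
$$

*If $d\ge2$ and $I\ne\emptyset$, then also*

$$
\int_Q|\partial_IG_\varepsilon|\,dt\le C\varepsilon R^{s-|I|}(R/\varepsilon)^{d-1}. \tag{3.5}
$$

**Proof.** Since $G$ is Lipschitz, $\|\partial_I\nabla G_\varepsilon\|\le C\varepsilon^{-|I|}$ for every $I$, and $|\partial_IG_\varepsilon|\le C\varepsilon^{1-|I|}$ for $I\neq\emptyset$. These bounds give (3.4) for $I=\emptyset$ and (3.5) for $|I|=1$.

Fix $t$. Let $\Phi$ be the smallest face containing the vertices $\gamma_i$ with $i\in J_\varepsilon(t)$. At each point of $B(t,\varepsilon)$ the maximum defining $G$ is attained at one of these vertices. Thus $G=G_\Phi$ on this ball.

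The cones $N_i$ are polyhedral and contain the origin. Hoffman's error bound [7] therefore gives a constant $C_0$, depending only on $\Gamma$, such that for every nonempty $J$

$$
\operatorname{dist}\Big(t,\bigcap_{i\in J}N_i\Big)\le C_0\max_{i\in J}\operatorname{dist}(t,N_i).
$$

Take $J=J_\varepsilon(t)$. At a point of this intersection the maximizing face contains $\Phi$, so the point is orthogonal to $\Phi-\Phi$. Hence $t$ lies within $C_0\varepsilon$ of the subspace $(\Phi-\Phi)^\perp$, whose codimension is $\dim\Phi$.

Let $I\neq\emptyset$. If $(\Phi,I)$ is not active, then $\partial_I\nabla G_\varepsilon(t)=0$. Thus $\partial_I\nabla G_\varepsilon$ vanishes outside the $C_0\varepsilon$-neighborhoods of the subspaces $(\Phi-\Phi)^\perp$ for which $(\Phi,I)$ is active. With $\ell=\dim\Phi$, such a neighborhood meets $Q$ in volume at most $C\varepsilon^\ell R^{s-\ell}$. Its contribution to the integral in (3.4) is at most

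$$
C\varepsilon^{\ell-|I|}R^{s-\ell}=CR^{s-|I|}(R/\varepsilon)^{|I|-\ell}\le CR^{s-|I|}(R/\varepsilon)^{d-1}.
$$

Summing over the faces proves (3.4).

Finally, let $|I|\ge2$. If $(\Phi,I)$ is not active, then $\partial_IG_\Phi$ is constant. It is also homogeneous of degree $1-|I|<0$, so it is zero. The same volume estimate now proves (3.5). □

**Proof of Theorem 3.1.** Write $\partial_*=\partial_{\{1,\dots,s\}}$. A smooth compactly supported function $w$ satisfies $w(h)=(-1)^s\int_{t\ge h}\partial_*w(t)\,dt$. By Fubini's theorem,

$$
\Big|\int w\,d(\hat P-P)\Big|\le\Delta\int|\partial_*w|\,dt. \tag{3.6}
$$

Inclusion–exclusion gives

$$
\hat P\{\|h\|_\infty>R\}\le T(R)+2^s\Delta. \tag{3.7}
$$

Fix a smooth function $\zeta$ with values in $[0,1]$, equal to one on $[-1,1]^s$ and supported in $[-2,2]^s$. Put $\zeta_R=\zeta(\cdot/R)$, so that $|\partial_I\zeta_R|\le CR^{-|I|}$.

Apply (3.6) to the components of $\zeta_R\nabla G_\varepsilon(\cdot-\chi)$, using the Leibniz rule and (3.4). Bound the remaining part $(1-\zeta_R)\nabla G_\varepsilon(\cdot-\chi)$ by means of (3.7). For all $\chi$ and $0<\varepsilon\le R$ we obtain

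$$
\Big\|\int\nabla G_\varepsilon(h-\chi)\,(\hat P-P)(dh)\Big\|\le C\big[\Delta(R/\varepsilon)^{d-1}+T(R)\big]. \tag{3.8}
$$

*Part (a).* Let $\tilde P=\hat P*\varphi_\varepsilon$, with objective $\tilde\psi$. It is the law of $\tilde h=\hat h+\varepsilon\xi$, where $\hat h$ has law $\hat P$ and $\xi$ is independent with density $\varphi$. Since $J_0(\hat h-Ax)\subset J_\varepsilon(\tilde h-Ax)$, description (2.1) gives $\partial\psi(x)\subset Z_{\tilde P}(x,\varepsilon)$. Apply Proposition 2.1 to $\tilde P$, with $x_0=\hat x$ and $y=0$. It yields a minimizer $\tilde x$ of $\tilde\psi$ over $S$ with $\|\tilde x-\hat x\|\le K\varepsilon$.

The function $\tilde\psi$ is differentiable, with

$$
\nabla\tilde\psi(x)=c-A^{\mathrm T}\int\nabla G_\varepsilon(h-Ax)\,\hat P(dh).
$$

By (3.3), the same expression with $P$ in place of $\hat P$ belongs to $Z_P(x,\varepsilon)$. For the pair $(P,\tilde P)$, the quantity $\kappa_\varepsilon$ is therefore at most $\|A\|$ times the right-hand side of (3.8). If this bound is smaller than $\alpha r$, Theorem 2.1 applies to $\tilde x$ and gives

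$$
\operatorname{dist}(\hat x,M)\le2K\varepsilon+C\alpha^{-1}\|A\|\big[\Delta(R/\varepsilon)^{d-1}+T(R)\big].
$$

If $d=1$, take $\varepsilon=\Delta$ and $R$ so large that $T(R)\le\Delta$. If $d\ge2$, take $\varepsilon=R_0\Delta^\theta$ and $R=R_0\Delta^{-\theta/p}$. Then $T(R)\le\Delta^\theta$ and $\Delta(R/\varepsilon)^{d-1}=\Delta^\theta$. The smallness condition holds once $\Delta$ is small enough, which proves (a).

*Part (b).* Let $\bar x$ be a point of $M$ nearest to $\hat x$, and put $\varrho=\|\hat x-\bar x\|$. Define

$$
H(h)=G(h-A\hat x)-G(h-A\bar x),
$$

and define $H_\varepsilon$ in the same way from $G_\varepsilon$. Both functions are bounded by $L\|A\|\varrho$, and $|H-H_\varepsilon|\le2L\varepsilon$. As in the variational principle of [17], assumption A and the inequality $\psi(\hat x)\le\psi(\bar x)$ give

$$
\alpha\varrho^2\le\int H\,d(P-\hat P). \tag{3.9}
$$

If $d=1$, let $R\to\infty$ in (3.8) and integrate along the segment from $A\bar x$ to $A\hat x$. This gives $|\int H_\varepsilon\,d(P-\hat P)|\le C\Delta\varrho$. Letting $\varepsilon\downarrow0$ proves the assertion.

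Let $d\ge2$, and suppose first that $p<\infty$. We use a different smoothing radius on each dyadic shell. Put $R_j=2^jR_0$, and let $n\ge0$ be the largest integer with $2^{-np}\ge\Delta^\theta$. Set $\omega_0=\zeta_{R_0}$ and $\omega_j=\zeta_{R_j}-\zeta_{R_{j-1}}$ for $1\le j\le n$. These functions sum to $\zeta_{R_n}$. By (3.2) and (3.7),

$$
\Big|\int(1-\zeta_{R_n})H\,d(P-\hat P)\Big|\le C\varrho\Delta^\theta. \tag{3.10}
$$

For $j\le n$ we have $\Delta\le2^{-jp}$, so the set $\{\omega_j\ne0\}$ has mass at most $C2^{-jp}$ under both measures. Replace $H$ by $H_\varepsilon$ and apply (3.6) to $\omega_jH_\varepsilon$. In the Leibniz expansion, use $|H_\varepsilon|\le C\varrho$ for the term in which $H_\varepsilon$ is not differentiated, and use (3.5) for all other terms. For $0<\varepsilon\le R_j$ this gives

$$
\Big|\int\omega_jH\,d(P-\hat P)\Big|\le C\big[\varepsilon2^{-jp}+\Delta\varepsilon(R_j/\varepsilon)^{d-1}+\Delta\varrho\big].
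$$

Choose $\varepsilon=R_j(2^{jp}\Delta)^{1/(d-1)}\le R_j$. The first two terms in the bracket are then both equal to $R_02^{j\beta}\Delta^{1/(d-1)}$, where

$$
\beta=1-p\,\frac{d-2}{d-1}.
$$

We have $n\le C\log(1/\Delta)$ and $\theta\le\frac12$, so $(n+1)\Delta\le C\Delta^\theta$. Summing over $j$ and using (3.9) and (3.10), we find

$$
\alpha\varrho^2\le C(\varrho\Delta^\theta+E),\qquad E=\Delta^{1/(d-1)}\sum_{j=0}^n2^{j\beta}.
$$

Consequently $\varrho\le C(\Delta^\theta+E^{1/2})$. There are three cases.

- If $\beta<0$, then $\theta^*=1/(2d-2)<\theta$ and $E\le C\Delta^{2\theta^*}$.
- If $\beta=0$, then $\theta^*=\theta=1/(2d-2)$ and $E\le C\Delta^{2\theta^*}(1+\log(1/\Delta))$.
- If $\beta>0$, then $\theta^*=\theta$ and $E\le C\Delta^{1/(d-1)-\theta\beta/p}=C\Delta^{2\theta}$.

If $p=\infty$, use only $\omega_0$, with $\varepsilon=R_0\Delta^{1/(d-1)}$. The left-hand side of (3.10), with $n=0$, is at most $C\varrho\Delta$. Thus $\alpha\varrho^2\le C(\varrho\Delta+\Delta^{1/(d-1)})$, which gives the exponent $1/(2d-2)=\theta^*$. □

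For $d=1$, part (b) is Shapiro's estimate for simple recourse, up to the value of the constant.

## 4. Optimality of the exponents

One construction serves for both parts of Theorem 3.1. For $0<b\le1$ put

$$
S_b=\{x\in\mathbb R^2:\ 0\le x_1\le1,\ |x_2|\le x_1^{(1+b)/2}\},\qquad
\theta_b=\frac{1+b}{2\,[\,b+(d-1)(1+b/p)\,]}.
$$

The set $S_b$ is compact and convex, and $S_1$ is a triangle. We have $\theta_1=\theta$. If $d\ge2$, then $\theta_b\to1/(2d-2)$ as $b\downarrow0$.

**Theorem 4.1.** *Let $\Gamma$ be any polytope with more than one point, let $0<p\le\infty$, and let $0<b\le1$. There exist $A$, $c$, a measure $P$ satisfying (3.2) for some $R_0$, and measures $\hat P_j$, with the following properties for $S=S_b$.*

(i) *Assumption A holds with $M=\{0\}$ and $V=\mathbb R^2$.*

(ii) *The Kolmogorov–Smirnov distances $\Delta_j$ between $\hat P_j$ and $P$ are positive and tend to zero.*

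(iii) *For some $\eta_0>0$, the approximating programs have optimal solutions $\hat x_j$ with*

$$
\operatorname{dist}(\hat x_j,M)\ge\eta_0\Delta_j^{\theta_b}.
$$

**Proof.** Choose an active pair $(\Phi,I)$ with $|I|-\dim\Phi=d-1$. Consider the mixed difference

$$
D(y)=\sum_{J\subset I}(-1)^{|J|}\nabla G_\Phi(y+e_J).
$$

Suppose it vanished almost everywhere. By homogeneity, so would the corresponding difference with any step $\lambda>0$. Dividing by $\lambda^{|I|}$ and letting $\lambda\downarrow0$ would give $\partial_I\nabla G_\Phi=0$, a contradiction. We can therefore fix $y$ such that $G_\Phi$ is differentiable at all the points $y_J=y+e_J$, $J\subset I$, and $D=D(y)\ne0$. Choose $\eta\in(0,1)$ such that $\nabla G_\Phi$ is constant on each ball $B(y_J,\eta)$.

Put $u=D/\|D\|$. The coefficients in $D$ sum to zero, so $u$ is parallel to $\Phi$. Hence the width $w=G(u)+G(-u)$ of $\Gamma$ in direction $u$ is positive.

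Let $Y=(\Phi-\Phi)^\perp$. Choose $t_0\in Y$ with $\partial G(t_0)=\Phi$, and $\rho>0$ such that $G=G_\Phi$ on $B(t_0,2\rho)$. Scaling $t_0$ and $\rho$ together, we may assume $\rho\ge1+\max_J\|y_J\|$. Let $X$ be uniformly distributed on $Y\cap B(t_0,\rho)$, with $X=0$ if $Y=\{0\}$. For $j\ge1$ put

$$
\varepsilon_j=2^{-j},\qquad R_j=\varepsilon_j^{-b/p}\ge1,
$$

and let $\nu_{j,J}$ be the law of $R_jX+\varepsilon_jy_J$.

The gradient $\nabla G_\Phi$ is invariant under positive scaling and under translation by vectors of $Y$. For $|\xi|<\eta\varepsilon_j$, the point $R_jX+\varepsilon_jy_J-\xi u$ lies in the interior of $B(R_jt_0,2R_j\rho)$, where $G=G_\Phi$. Therefore

$$
\nabla G(h-\xi u)=\nabla G_\Phi(y_J)\qquad\text{for }|\xi|<\eta\varepsilon_j\text{ and }\nu_{j,J}\text{-almost every }h. \tag{4.1}
$$

Let $\mu$ be the law of $\sigma u$, where $\operatorname{Prob}\{\sigma\le\xi\}=\xi^b$ for $\xi\in[0,1]$. Define

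$$
P=\Lambda^{-1}\Big(\mu+\sum_{j\ge1}\varepsilon_j^b\sum_{|J|\ \mathrm{odd}}\nu_{j,J}\Big),\qquad
\hat P_j=P+\Lambda^{-1}\varepsilon_j^b\sum_{J\subset I}(-1)^{|J|}\nu_{j,J},
$$

where $\Lambda$ is the normalizing constant. Each $\hat P_j$ is a probability measure different from $P$. The measure $\nu_{j,J}$ is supported in $B(0,CR_j)$. If $p<\infty$, its weight is $\Lambda^{-1}R_j^{-p}$, and summing a geometric series gives (3.2). If $p=\infty$, then $P$ has bounded support.

*Growth of the true objective.* Take $Ax=x_1u$ and $c=(c_1,0)$. Then $f(x)=v(x_1)$ for a convex function $v$ with $v(0)=0$. Choose $c_1$ so that the right derivative satisfies $v'_+(0)=0$.

The right derivative of $\xi\mapsto G(h-\xi u)$ is nondecreasing, with values in an interval of length $w$. Between $0$ and $\xi\in[0,1]$, its integral against $\mu$ increases by exactly $w\xi^b$. By (4.1), its integral against $\nu_{j,J}$ does not increase unless $\eta\varepsilon_j\le\xi$. Hence

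$$
\Lambda^{-1}w\xi^b\le v'_+(\xi)\le\Lambda^{-1}w\Big(\xi^b+2^{|I|-1}\sum_{j:\,\eta\varepsilon_j\le\xi}\varepsilon_j^b\Big)\le C_1\xi^b. \tag{4.2}
$$

On $S_b$ we have $\|x\|^2\le2x_1^{1+b}$. The lower bound in (4.2) thus proves (i).

*Displacement of the solutions.* Write the objective for $\hat P_j$ as $v_j(x_1)$. For $0\le\xi<\eta\varepsilon_j$, equations (4.1) and (4.2) give

$$
(v_j)'_+(\xi)=v'_+(\xi)-\Lambda^{-1}\|D\|\varepsilon_j^b\le C_1\xi^b-\Lambda^{-1}\|D\|\varepsilon_j^b .
$$

The derivative is therefore negative on $[0,\eta_1\varepsilon_j)$, for some $\eta_1\in(0,\eta]$ independent of $j$. Every minimizer $\xi_j$ of $v_j$ on $[0,1]$ satisfies $\xi_j\ge\eta_1\varepsilon_j$. The point $\hat x_j=(\xi_j,\xi_j^{(1+b)/2})$ is optimal, and

$$
\|\hat x_j\|\ge(\eta_1\varepsilon_j)^{(1+b)/2}. \tag{4.3}
$$

*Distance between the distribution functions.* Put $X'=R_jX+\varepsilon_jy$. By inclusion–exclusion, the distribution function of $\sum_J(-1)^{|J|}\nu_{j,J}$ at $t$ equals

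$$
\operatorname{Prob}\{t_i-\varepsilon_j<X_i'\le t_i\text{ for }i\in I,\ \ X_i'\le t_i\text{ for }i\notin I\}.
$$

The subspace $Y$ has codimension $\dim\Phi$. Among the coordinates in $I$, at least $|I|-\dim\Phi=d-1$ are therefore linearly independent as functionals on $Y$. For $d\ge2$, these coordinates of $X$ have a bounded joint density. The last probability is thus at most $C(\varepsilon_j/R_j)^{d-1}$, a bound that is trivial for $d=1$. It follows that

$$
\Delta_j\le C\varepsilon_j^{\,b+(d-1)(1+b/p)}.
$$

This proves (ii) and, together with (4.3), proves (iii). □

**Corollary 4.1.** *Fix $\Gamma$ and $p$. The exponent $\theta$ in Theorem 3.1(a) cannot be increased, and the exponent $\theta^*$ in Theorem 3.1(b) cannot be increased even for compact convex $S$. This remains true if the constants may depend on all data of the true program.*

*In particular, a local Lipschitz estimate in $\Delta$ holds for all programs with polyhedral $S$, compact $M$, boundedly supported $P$ and second-order growth if and only if $G$ is the value function of a simple recourse.*

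**Proof.** Theorem 4.1 with $b=1$ settles $\theta$, and also $\theta^*$ when $\theta^*=\theta$. Otherwise $\theta^*=1/(2d-2)$, and any larger number exceeds $\theta_b$ for small $b$. The last assertion follows from the case $p=\infty$, Theorem 3.1(a) and Proposition 3.1(ii). □

We close with some remarks on the scope of these results. For $d\ge2$ the exponent $\theta$ tends to zero as $p\downarrow0$, so no positive exponent is valid without a tail condition. Curvature of the feasible set lowers the exponent exactly when $d\ge3$ and $p>(d-1)/(d-2)$. In that range our examples approach $\theta^*$ as $b\downarrow0$, whereas $\theta$ is attained by a single true program. We have not determined whether the logarithmic factor in the borderline case is needed.

The exponents describe the worst case over $A$, $c$, $S$ and $P$ for a given recourse. The measures used in Theorem 4.1 are in general singular, and a particular technology matrix or a density assumption may permit a better rate.
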